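# How Much of a Dictionary Can Survive Pruning: Accuracy–Expressiveness Laws for Band-Limited Koopman Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning algorithms such as Tunable Symmetric Subspace Decomposition (T-SSD) give up dimensions of a Koopman dictionary in return for a bound $\epsilon$ on its worst relative prediction error. We ask what the best possible trade is. Consider a smooth diffeomorphism of a closed manifold, with errors measured in $L^2$ of the volume, and the dictionary of Laplace eigenfunctions with bandwidth tending to infinity. Let $R(\epsilon)$ be the largest fraction of the dimensions that a subspace with error at most $\epsilon$ retains. We bound $R$ on both sides through the excursions of covectors in the unit ball. For transitive Anosov maps, the bounds determine the behavior of $R$ as $\epsilon\to0$. If volume is preserved, then $R(\epsilon)\asymp\epsilon^{-1}e^{-\pi\gamma/\epsilon}$, where $\gamma$ is the correlation entropy. If some periodic orbit changes volume, then $R(\epsilon)=\epsilon^{\alpha+o(1)}$, where $\alpha$ is given by a variational formula in Lyapunov exponents and entropies. In contrast, for every $\epsilon\in(0,1)$, multiple principal vector pruning retains a vanishing fraction on all these maps, and T-SSD retains only the constants on hyperbolic toral automorphisms.

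**Keywords:** Koopman operator, invariance proximity, subspace pruning, semiclassical analysis, Anosov diffeomorphism

## 1 Introduction

Koopman methods replace a nonlinear map by the linear operator it induces on functions, and then compress this operator to the span of a finite dictionary. The compression is exact only on invariant subspaces, which are scarce. Haseli and Cortés [1] therefore proposed to fix a tolerance $\epsilon$ and to prune the dictionary until every function in its span is predicted with relative error at most $\epsilon$. For three systems, they tabulate the dimension that their T-SSD algorithm retains as $\epsilon$ varies.

Such tables describe an algorithm. Behind them lies a curve that depends on no algorithm: the largest dimension that *any* pruning could retain. This paper asks what that curve looks like for large dictionaries, and which features of the dynamics shape it.

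*Literature Review:* Extended Dynamic Mode Decomposition (EDMD) [2] computes the compression from data, and its convergence is analyzed in [3]. The largest exactly invariant subspace of a dictionary is found in [4]. The tolerance $\epsilon$ was introduced in [1] and identified with the sine of a principal angle in [5]. Shah and Cortés [6] pose the maximization of dimension at a given tolerance. They develop pruning algorithms that retain eigenfunctions, without claiming maximal dimension. Conradie et al. [7] use principal angles to select observables and derive a posteriori error bounds. We know of no earlier result that determines the asymptotics of the optimal retained dimension.

Our tools come from other areas. Faure, Roy, and Sjöstrand [8] treat the Koopman operator of an Anosov map semiclassically, through its cotangent lift and a phase-space weight, in order to study resonances. Our lower bounds use Berg's gradual exchange technique [9] and pseudomodes of the kind studied in [10]. One upper bound uses the numerical radius of a Jordan block [11]. The other adapts the trace computation behind the Berger–Shaw inequality and Voiculescu's extension of it [12, 13]. The hyperbolic estimates rest on thermodynamic formalism [14, 15, 16].

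*Statement of Contributions:* We consider smooth diffeomorphisms of closed manifolds, the $L^2$ norm of the volume, and dictionaries of Laplace eigenfunctions. These include trigonometric polynomials on tori and polynomials on spheres. The bandwidth tends to infinity first, and $\epsilon$ tends to zero afterwards.

Our first contribution is a two-sided bound on the optimal retained fraction $R(\epsilon)$, valid for every such map (Theorem 5.2). It involves how long a covector remains in the unit ball, and how far the logarithm of the accumulated Jacobian is from being convex in time during that stay. We give sharper bounds when volume is preserved (Theorem 5.4).

Our main result evaluates these bounds for transitive Anosov maps (Theorem 6.1). If volume is preserved, $R(\epsilon)$ equals $\epsilon^{-1}e^{-\pi\gamma/\epsilon}$ up to constant factors. If even one periodic orbit changes volume, $R$ follows a power law, whose exponent we identify. Dissipation thus allows far more of the dictionary to survive at high accuracy.

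Our final contribution compares the optimum with two existing algorithms (Proposition 7.1). Multiple principal vector pruning retains a vanishing fraction on every transitive Anosov map, and so does T-SSD on hyperbolic toral automorphisms.

## 2 Preliminaries

### 2.1 Notation

We write $P_S$ for the orthogonal projection onto $S$, $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. A subspace or operator is *real* if it is preserved by complex conjugation. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The constants $c,C>0$ may change from line to line.

### 2.2 Koopman Operator and Invariance Proximity

Let $\mathcal M$ be a closed connected smooth Riemannian manifold of dimension $d$, with normalized volume $\mu$. Let $T$ be a $C^\infty$ diffeomorphism of $\mathcal M$, and put $F=T^{-1}$. By a change of variables, the Koopman operator $\mathcal Kf=f\circ T$ on $L^2(\mu)$ factors as

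$$\mathcal K=Uw,\qquad w=|\det DF|^{1/2},$$

where $U$ is a real unitary operator and $w$ acts by multiplication. Put $\kappa=\max(\|w\|_\infty,\|1/w\|_\infty)\ge1$.

The *invariance proximity* of a finite-dimensional subspace $S$ is

$$\delta(S)=\max_{0\ne f\in S}\frac{\operatorname{dist}(\mathcal Kf,S)}{\|\mathcal Kf\|},\qquad \delta(\{0\})=0. \tag{1}$$

This is the worst relative error of EDMD on $S$. It is also the smallest $\epsilon$ for which $S$ and $\mathcal KS$ are $\epsilon$-apart in the sense of [1].

### 2.3 Pruning Algorithms

Fix $\epsilon\in(0,1)$. Let $\mathcal W$ be the spectral subspace of $P_S-P_{\mathcal KS}$ for $[-\epsilon,\epsilon]$. A step of T-SSD [1] replaces $S$ by $\{f\in S: f,\mathcal Kf\in\mathcal W\}$.

A step of multiple principal vector (MPV) pruning [6] replaces $S$ by the spectral subspace of $P_SP_{\mathcal KS}P_S$ for $[1-\epsilon^2,1]$.

Each algorithm repeats its step until $S$ stops changing. We consider both with the $L^2(\mu)$ inner product and exact arithmetic.

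## 3 Problem Statement

Let $V=V_\Lambda$ be the span of the eigenfunctions of $-\Delta$ with eigenvalue at most $\Lambda^2$, and let $n=\dim V$. Define

$$R_\Lambda(\epsilon)=\frac1n\max\{\dim S: S\subseteq V,\ \delta(S)\le\epsilon\}.$$

Let $\underline R(\epsilon)$ and $\overline R(\epsilon)$ be its lower and upper limits as $\Lambda\to\infty$. A statement about $R$ is asserted for both.

**Problem 3.1** *(Optimal Retention):* Determine the behavior of $R(\epsilon)$ as $\epsilon\to0$ in terms of the dynamics of $T$. □

The formulation in [1] also asks that $S$ be real and contain the maximal invariant subspace of $V$. The subspaces in our lower bounds have both properties, so our results hold with or without these requirements.

**Remark 3.2** *(Finite Data):* Fix $\Lambda$ and draw independent samples from $\mu$. The empirical inner product on $V+\mathcal KV$ converges almost surely to that of $L^2(\mu)$. Hence the empirical version of (1) converges uniformly in $S$. For $\epsilon'<\epsilon<\epsilon''$, the empirical optimum at tolerance $\epsilon$ therefore lies eventually between $R_\Lambda(\epsilon')$ and $R_\Lambda(\epsilon'')$. □

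## 4 Large Dictionaries Split into Weighted Shifts

In this section we decompose $V$ along the orbits of a map on the cotangent bundle.

### 4.1 Excursions of Covectors

Informally, $\mathcal K$ moves a wave packet with position $x$ and frequency $\Lambda\xi$ according to

$$\Phi(x,\xi)=\big(Fx,\ \xi\circ(D_xF)^{-1}\big),$$

and the packet belongs to $V$ while it stays in $\Omega=\{(x,\xi):|\xi|\le1\}$. The map $\Phi$ preserves the Liouville measure $\nu$, which we normalize by $\nu(\Omega)=1$. A set is *symmetric* if it is invariant under $\xi\mapsto-\xi$. Put

$$\Omega_k=\bigcap_{0\le j<k}\Phi^{-j}\Omega,\qquad v_k=\nu(\Omega_k),\qquad 1\le k\le\infty .$$

For $z$ in the entrance set $B=\Omega\setminus\Phi\Omega$, let $\ell(z)$ be the first $j\ge1$ with $\Phi^jz\notin\Omega$. The *excursion* of $z$ is $z,\Phi z,\dots,\Phi^{\ell(z)-1}z$.

The sets $\Phi^j\{z\in B:\ell(z)\ge j\}$, $j\geq 0$, are pairwise disjoint, because the predecessor of a point of $B$ lies outside $\Omega$. Since $\nu(\Omega)<\infty$, it follows that $\ell<\infty$ almost everywhere. The same argument for $\Phi^{-1}$ shows that almost every point of $\Omega\setminus\Omega_\infty$ lies on an excursion. Thus, for Borel $A\subseteq\Omega$,

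$$\nu(A\setminus\Omega_\infty)=\int_B\#\{0\le j<\ell(z):\Phi^jz\in A\}\,d\nu(z). \tag{2}$$

Put $b_\ell=\nu\{z\in B:\ell(z)=\ell\}$ and $\tau_L=v_\infty+\sum_{\ell>L}\ell b_\ell$. Taking $A=\Omega_k$ in (2) gives

$$v_k=v_\infty+\sum_{\ell\ge k}(\ell-k+1)b_\ell,\qquad\text{and hence}\qquad \tau_{2k}\le2v_k. \tag{3}$$

**Definition 4.1** *(Chain of an Excursion):* Let $z=(x,\xi)\in B$ with $\ell=\ell(z)<\infty$. Its *chain* consists of the space $\mathbb C^{\ell+1}$ with basis $e_0,\dots,e_\ell$, the subspace $V_z=\operatorname{span}\{e_0,\dots,e_{\ell-1}\}$, and the operator

$$K_ze_j=w(F^jx)\,e_{j+1}\quad(j<\ell),\qquad K_ze_\ell=0.$$

For subspaces of $V_z$, we define $\delta$ by (1) with $K_z$ in place of $\mathcal K$. □

### 4.2 The Chain Decomposition

Since $\delta$ is a worst-case quantity, we need a decomposition that is accurate in operator norm.

**Proposition 4.2** *(Chain Decomposition):* Let $E\subseteq B$ be a symmetric Borel set on which $\ell$ is bounded. There are orthogonal decompositions $L^2(\mu)=\mathcal H_0\oplus\mathcal H_1$ and $V=V_0\oplus V_1$, with $V_i\subseteq\mathcal H_i$, and an operator $K_0$ on $\mathcal H_0$, such that as $\Lambda\to\infty$:

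(a) in a real orthonormal basis, $(\mathcal H_0,V_0,K_0)$ is a direct sum of chains of points of $E$, with repetitions allowed;

(b) the number of chains with $\ell=k$ is $\big(\nu(E\cap\{\ell=k\})+o(1)\big)n$;

(c) with $K_1=P_{\mathcal H_1}\mathcal KP_{V_1}$, one has $\|(\mathcal K-K_0\oplus K_1)P_V\|=o(1)$.

**Proof.** We use the projections $P_E$ of Lemma A.1, and write $A\simeq A'$ when $\|A-A'\|_F^2=o(n)$.

Fix $\eta>0$ and put $\tilde w=\eta\lceil w/\eta\rceil$ and $\tilde{\mathcal K}=U\tilde w$. Partition $E$ into finitely many nonempty symmetric Borel sets $E_i$ on which $\ell=\ell_i$ and the values $\tilde w(F^jx)=w_{ij}$, $-1\le j<\ell_i$, are constant. Put $Q_{ij}=U^jP_{E_i}$, so that $Q_{ij}\simeq P_{\Phi^jE_i}U^j$.

The sets $\Phi^jE_i$, $0\le j\le\ell_i$, are pairwise disjoint. Moreover, $\Phi^jE_i$ lies inside $\Omega$ for $0\le j<\ell_i$ and outside $\Omega$ for $j\in\{-1,\ell_i\}$. By Lemma A.1, each of the following operators is $\simeq0$:

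- $Q_{i'j'}^*Q_{ij}$, for distinct pairs with $0\le j\le\ell_i$ and $0\le j'\le\ell_{i'}$;
- $(1-P_V)Q_{ij}$, for $0\le j<\ell_i$;
- $P_VQ_{ij}$, for $j\in\{-1,\ell_i\}$;
- $(\tilde w-w_{ij})Q_{ij}$, for $-1\le j<\ell_i$.

If $\|A\|_F^2\le t^4n$, then at most $t^2n$ singular values of $A$ exceed $t$. The listed operators are real and finite in number. Hence there are real subspaces $Y_i\subseteq\operatorname{ran}P_{E_i}$, of codimension $o(n)$, on which all of them have norm $o(1)$.

Let $\mathcal H_0=\bigoplus_i\mathbb C^{\ell_i+1}\otimes Y_i$. Let $V_0$ be spanned by the levels $j<\ell_i$, and let $\tilde K_0$ be the shift with weights $w_{ij}$. Define $\Gamma_0(e_j\otimes y)=U^jy$. The choice of the $Y_i$ gives, in operator norm,

$$\Gamma_0^*\Gamma_0=1+o(1),\qquad P_V\Gamma_0=\Gamma_0P_{V_0}+o(1),$$

$$(\tilde{\mathcal K}\Gamma_0-\Gamma_0\tilde K_0)P_{V_0}=o(1),\qquad P_V(\tilde{\mathcal K}^*\Gamma_0-\Gamma_0\tilde K_0^*)=o(1). \tag{4}$$

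The last estimate uses $\tilde{\mathcal K}^*U^jy=\tilde wU^{j-1}y$, including the case $j=0$. Put

$$\Gamma_1=P_V\Gamma_0P_{V_0}+(1-P_V)\Gamma_0(1-P_{V_0}),\qquad \Gamma=\Gamma_1(\Gamma_1^*\Gamma_1)^{-1/2}.$$

Then $\Gamma=\Gamma_0+o(1)$ is a real isometry with $P_V\Gamma=\Gamma P_{V_0}$. Identifying $\mathcal H_0$ with its image gives the two decompositions, and (b) follows from Lemma A.1(a).

Let $K_0$ use the true weights of one point from each $E_i$. Then $\|K_0-\tilde K_0\|\le\eta$ and $\|\mathcal K-\tilde{\mathcal K}\|\le\eta$. By (4), both $\|(\mathcal K-K_0)P_{V_0}\|$ and $\|P_{\mathcal H_0}\mathcal KP_{V_1}\|$ are at most $2\eta+o(1)$. Letting $\eta\to0$ sufficiently slowly with $\Lambda$ proves (c). ∎

Next, we transfer nearly invariant subspaces from the chains to the dictionary.

**Lemma 4.3** *(Lifting Subspaces of Chains):* Let $E$ be as in Proposition 4.2 and let $\epsilon'<\epsilon$. Suppose that, for each $z\in E$, $V_z$ contains a real subspace of dimension $k(\ell(z))$ with $\delta\le\epsilon'$. Then, for large $\Lambda$, there is a real $S\subseteq V$ that contains the maximal invariant subspace $\mathcal I$ of $V$ and satisfies

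$$\delta(S)\le\epsilon,\qquad \dim S\ge\Big(\int_Ek(\ell)\,d\nu-o(1)\Big)n .$$

**Proof.** Let $S_0\subseteq V_0$ be the direct sum of the given subspaces, and put $S=S_0+\mathcal I$. The space $\mathcal I$ is real by maximality, so only $\delta(S)\le\epsilon$ needs proof.

Let $\ell\le L$ on $E$. Iterating Proposition 4.2(c) on $\mathcal I$ gives

$$P_{\mathcal H_0}\mathcal K^{L+1}P_{\mathcal I}=K_0^{L+1}P_{\mathcal H_0}P_{\mathcal I}+o(1)=o(1).$$

The operator $\mathcal K^{L+1}$ maps $\mathcal I$ onto itself, and its inverse has norm at most $\kappa^{L+1}$. Hence $\|P_{\mathcal H_0}P_{\mathcal I}\|=o(1)$.

Let $f\in f_0+\mathcal I$ with $f_0\in S_0$. Since $\|K_0f_0\|\ge\|f_0\|/\kappa$, we have, uniformly in $f$,

$$\operatorname{dist}(\mathcal Kf,S)\le(\epsilon'+o(1))\|K_0f_0\|,\qquad \|\mathcal Kf\|\ge\operatorname{dist}(\mathcal Kf_0,\mathcal I)\ge(1-o(1))\|K_0f_0\| .$$

The claim follows. ∎

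## 5 Excursions Bound the Optimal Retention

An optimal subspace may mix different chains, so upper bounds cannot be proved one chain at a time. We use trace inequalities to control such mixing.

### 5.1 General Diffeomorphisms

**Definition 5.1** *(Height of an Excursion):* For $z=(x,\xi)\in B$ with $\ell(z)<\infty$, put

$$u_j=\tfrac12\log|\det D_xF^j|,\qquad 0\le j\le\ell(z).$$

Let $\check u$ be the greatest convex minorant of this sequence. The *height* of the excursion is $H(z)=\max_j(u_j-\check u_j)$. We write

$$G(h)=\int_{B\cap\{H\ge h\}}\ell\,d\nu$$

for the measure of the points on excursions of height at least $h$. □

The weights of the chain are $e^{u_{j+1}-u_j}$. If $H>0$, there are indices $a<b<c$ such that

$$\check u\text{ is affine on }[a,c],\qquad u_a=\check u_a,\qquad u_c=\check u_c,\qquad u_b=\check u_b+H. \tag{5}$$

**Theorem 5.2** *(Two-Sided Bound on Retention):* For all $\epsilon\in(0,1)$ and all integers $L\ge1$,

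$$\frac{G\big(\log\frac2\epsilon\big)-\tau_L}{L}\ \le\ \underline R(\epsilon)\ \le\ \overline R(\epsilon)\ \le\ 3\kappa^4L^2\Big(G\big(\log\tfrac1{3\kappa^2L\epsilon}\big)+\tau_L\Big).$$

**Proof.** *Lower bound.* Let $E=\{z\in B:H\ge\log(2/\epsilon),\ \ell\le L\}$. Then $\nu(E)$ is at least the left-hand side. For $z\in E$, take $a,b,c$ as in (5), and let $\log\lambda$ be the slope of $\check u$ on $[a,c]$. The vector $f=\sum_{a\le j<c}e^{u_j-\check u_j}e_j\in V_z$ satisfies

$$K_zf=\lambda\sum_{a<j\le c}e^{u_j-\check u_j}e_j=\lambda f+\lambda(e_c-e_a).$$

Since $\|K_zf\|\ge\lambda e^H$, its span has $\delta\le\sqrt2e^{-H}\le\epsilon/\sqrt2$. Lemma 4.3 gives $\underline R(\epsilon)\ge\nu(E)$.

*Upper bound.* Put $h=-\log(3\kappa^2L\epsilon)$. If $h\le0$, then $G(h)+\tau_L\ge1$ and there is nothing to prove. Otherwise, apply Proposition 4.2 to $E=\{z\in B:H<h,\ \ell\le L\}$. Then

$$r:=\dim V_1\le\big(G(h)+\tau_L+o(1)\big)n .$$

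Let $S\subseteq V$ have $\delta(S)\le\epsilon$ and dimension $k$. We show that $k\le3\kappa^4L^2r$ for large $\Lambda$.

We first rescale the chains so that their weights increase. Let $\Theta e_j=e^{\check u_j-u_j}e_j$ on each chain and $\Theta=1$ on $\mathcal H_1$, so that $e^{-h}\le\Theta\le1$. Embed each chain in a copy of $\ell^2(\mathbb Z)$, and extend $\check u$ to $\mathbb Z$ by continuing its first and last slopes. On the direct sum $\mathcal H_0'$ of these copies, define

$$U_0e_j=e_{j+1},\qquad We_j=e^{\check u_{j+1}-\check u_j}e_j,\qquad N=U_0W .$$

The slopes of $\check u$ are averages of slopes of $u$, so $W\ge1/\kappa$. They are nondecreasing, so $NN^*\le N^*N$.

The operator $A=N\oplus K_1$ satisfies $A\Theta=\Theta(K_0\oplus K_1)$ on $V$. For $f\in S$ and large $\Lambda$, Proposition 4.2(c) gives $\operatorname{dist}((K_0\oplus K_1)f,S)\le2\kappa\epsilon\|f\|$. Hence the projection $P$ onto $\Theta S$ satisfies

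$$\|(1-P)AP\|\le2\kappa\epsilon e^h=\frac2{3\kappa L}.$$

The other off-diagonal block is controlled by a trace:

$$\|PA(1-P)\|_F^2-\|(1-P)AP\|_F^2=\operatorname{tr}P(AA^*-A^*A)P\le\operatorname{tr}K_1K_1^*\le\kappa^2r .$$

Let $Z$ be the compression of $P$ to $\mathcal H_0'$. Then $X=NZ-ZN$ is a compression of $AP-PA$, so

$$\|X\|_F^2\le\frac{8k}{9\kappa^2L^2}+\kappa^2r. \tag{6}$$

It remains to bound $\|X\|_F$ from below. With $Y=Z-U_0^*ZU_0$, we have

$$U_0^*X+X^*U_0=WY+YW.$$

Since $W$ is diagonal with entries at least $1/\kappa$, this gives $\|Y\|_F\le\kappa\|X\|_F$. By telescoping,

$$\|Z-U_0^{-L}ZU_0^L\|_F\le\kappa L\|X\|_F .$$

The matrix $Z$ is supported on the levels $0\le j<L$, while $U_0^{-L}ZU_0^L$ is supported on negative levels. The square of the left side is therefore $2\|Z\|_F^2$. Moreover, $Z$ fixes every vector of $\Theta S\cap V_0$, so $\|Z\|_F^2\ge k-r$. Combining these facts with (6) yields

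$$2(k-r)\le\tfrac89k+\kappa^4L^2r .$$

Thus $k\le(2+\kappa^4L^2)r\le3\kappa^4L^2r$. ∎

The theorem already limits retention without any hyperbolic splitting.

**Corollary 5.3** *(Quadratic Ceiling):* If $v_k$ decays exponentially, then $\overline R(\epsilon)\le C\epsilon^2\log^6(1/\epsilon)$ for small $\epsilon$.

**Proof.** In (5), $\min(u_a,u_c)\le u_b-H$. So an excursion with $\ell\le L$ and $H\ge h>0$ contains a point $(x,\xi)$ such that, for some $|j|\le L$,

$$|\det D_xF^j|\le e^{-2h},\qquad \Phi^j(x,\xi)\in\Omega\cup\Phi\Omega .$$

For fixed $x$ and $j$, the second condition confines $\xi$ to a set of volume at most $C|\det D_xF^j|$. These points therefore have measure at most $CLe^{-2h}$, and (2) gives $G(h)\le CL^2e^{-2h}+\tau_L$. Theorem 5.2 now gives $\overline R(\epsilon)\le C(L^6\epsilon^2+L^2\tau_L)$. Take $L$ to be a large multiple of $\log(1/\epsilon)$ and use (3). ∎

### 5.2 Volume-Preserving Diffeomorphisms

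When $T$ preserves $\mu$, all heights vanish and only the lengths matter. The next result locates the critical length at $\pi/\arcsin\epsilon$, up to an additive constant.

**Theorem 5.4** *(Retention without Dissipation):* Let $T$ preserve $\mu$, let $\epsilon\in(0,1)$, and put $\theta=\arcsin\epsilon$. For integers $m>\pi/(2\theta)$ and $2\le q<\pi/\theta$,

$$\underline R(\epsilon)\ge\sum_{\ell\ge2m-1}(\ell+1-m)b_\ell, \tag{7}$$

$$\big(\cos\theta-\cos\tfrac\pi q\big)\overline R(\epsilon)\le\big(1-\cos\tfrac\pi q\big)v_\infty+\sum_{\ell\ge q}\big(\cos\tfrac\pi{\ell+1}-\cos\tfrac\pi q\big)\ell b_\ell. \tag{8}$$

**Proof.** All weights equal $1$. For (7), we join the two ends of a chain by Berg's technique [9]. Let $\ell\ge2m-1$, and relabel the basis as $e_1,\dots,e_{\ell+1}$. With $k=\ell+1-m\ge m\ge2$ and $\phi=\pi/(2m)$, define

$$f_j=\sin(j\phi)e_j+\cos(j\phi)e_{j+k}\quad(1\le j<m),\qquad f_j=e_j\quad(m\le j\le k).$$

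Each $f_j$ is a unit vector in $V_z$ supported on indices congruent to $j$ modulo $k$. Its image $K_zf_j$ is a unit vector supported on indices congruent to $j+1$. With $f_{k+1}=f_1$, the inner product $\langle K_zf_j,f_{j+1}\rangle$ equals $1$ for $m\le j<k$, and equals $\cos\phi$ otherwise. Hence the span of the $f_j$ has dimension $k$ and $\delta\le\sin\phi<\epsilon$. Apply Lemma 4.3 to $\{2m-1\le\ell\le L\}$ and let $L\to\infty$.

For (8), apply Proposition 4.2 to $\{\ell\le L\}$, with $L\ge q$. Let $\Pi_\ell$ project onto the part of $V_0$ formed by chains of length $\ell$. The $\ell\times\ell$ nilpotent Jordan block has numerical radius $\cos\frac\pi{\ell+1}$ [11]. Hence every unit vector $f\in V$ satisfies

$$|\langle\mathcal Kf,f\rangle|-\cos\tfrac\pi q\le\sum_{\ell=q}^L\big(\cos\tfrac\pi{\ell+1}-\cos\tfrac\pi q\big)\|\Pi_\ell f\|^2+\big(1-\cos\tfrac\pi q\big)\|P_{V_1}f\|^2+o(1).$$

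If $\delta(S)\le\epsilon$, then $P_S\mathcal K|_S$ is bounded below by $\cos\theta$, so its eigenvalues have modulus at least $\cos\theta$. Every vector $f$ of an orthonormal Schur basis of this operator thus satisfies $|\langle\mathcal Kf,f\rangle|\ge\cos\theta$.

Sum the displayed inequality over that basis. The sum of $\|\Pi_\ell f\|^2$ is at most $\operatorname{rank}\Pi_\ell=(\ell b_\ell+o(1))n$, and the sum of $\|P_{V_1}f\|^2$ is at most $(\tau_L+o(1))n$. Letting $\Lambda\to\infty$ and then $L\to\infty$ proves (8). ∎

## 6 Dissipation Turns an Exponential Law into a Power Law

Throughout this section, $T$ is a transitive Anosov diffeomorphism.

### 6.1 The Retention Laws

For an ergodic invariant probability measure $\omega$, let $\chi_1,\dots,\chi_d$ be its Lyapunov exponents and $\operatorname{ent}(\omega)$ its entropy. Put

$$I(\omega)=\sum_i|\chi_i|-\operatorname{ent}(\omega),\qquad \sigma(\omega)=\sum_i\chi_i .$$

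Taking infima over ergodic measures, define

$$\gamma=\inf_\omega I(\omega),\qquad \alpha=\inf_{\sigma(\omega_1)\ne\sigma(\omega_2)}\frac{2\big(\sqrt{I(\omega_1)}+\sqrt{I(\omega_2)}\big)^2}{|\sigma(\omega_1)-\sigma(\omega_2)|}. \tag{9}$$

Ruelle's inequality [17], applied to $T$ and to $F$, bounds $\operatorname{ent}(\omega)$ by each of the sums $\sum_{\chi_i>0}\chi_i$ and $\sum_{\chi_i<0}|\chi_i|$. So $I(\omega)$ is at least the larger of them. This gives $\gamma>0$ by uniform hyperbolicity. It also gives $I\ge|\sigma|$, and hence $\alpha\ge2$.

**Theorem 6.1** *(Accuracy–Expressiveness Laws for Anosov Maps):* Let $T$ be a transitive $C^\infty$ Anosov diffeomorphism. As $\epsilon\to0$:

(a) if $T$ preserves $\mu$, then $R(\epsilon)\asymp\epsilon^{-1}e^{-\pi\gamma/\epsilon}$;

(b) if $|\det D_xT^p|=1$ whenever $T^px=x$, then $\log(1/R(\epsilon))\asymp1/\epsilon$;

(c) if $|\det D_xT^p|\ne1$ for some $x$ with $T^px=x$, then $\alpha<\infty$ and $R(\epsilon)=\epsilon^{\alpha+o(1)}$.

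Neither $\gamma$ nor $\alpha$ depends on the Riemannian metric, although the dictionary and the norm both do. We prove the theorem after computing the statistics of the excursions.

### 6.2 Lengths and Heights of Excursions

Let $E^u,E^s$ be the unstable and stable bundles of $F$, and let $J^u,J^s$ be the Jacobians of $F$ along them. The functions $\psi=\log J^u-\log J^s$ and $g=\log w$ are Hölder continuous, and

$$I(\omega)=\int\psi\,d\omega-\operatorname{ent}(\omega),\qquad \bar g(\omega):=\int g\,d\omega=-\tfrac12\sigma(\omega).$$

Write $\varphi_k=\sum_{0\le j<k}\varphi\circ F^j$, so that $u_k=g_k(x)$. Let $\mathcal B_k(x,\rho)$ be the closed ball for the metric $\max_{0\le j<k}\operatorname{dist}(F^jx,F^jy)$. A set is *$(k,\rho)$-separated* if its points are more than $\rho$ apart in this metric.

We use the following published facts; see [14] and [15, Chs. 18–20], and [16] for (F4). They hold for all sufficiently small $\rho$, with constants independent of $x$ and $k$.

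- **(F1)** *Volume lemma.* $\mu(\mathcal B_k(x,\rho))\asymp\exp(-(\log J^u)_k(x))$.
- **(F2)** *Distortion and pressure.* For Hölder $\varphi$, the oscillation of $\varphi_k$ on $\mathcal B_k(x,\rho)$ is bounded. Every maximal $(k,\rho)$-separated set $\Sigma$ satisfies $\sum_{x\in\Sigma}e^{\varphi_k(x)}\asymp e^{k\mathsf P(\varphi)}$, where $\mathsf P(\varphi)=\sup_{\omega\text{ ergodic}}(\operatorname{ent}(\omega)+\int\varphi\,d\omega)$.
- **(F3)** *Specification.* There is $k_0=k_0(\rho)$ such that $\mathcal B_{k_1}(x_1,\rho)\cap F^{-k_1-k_0}\mathcal B_{k_2}(x_2,\rho)\ne\emptyset$ for all $x_1,x_2,k_1,k_2$.
- **(F4)** *Katok's entropy formula.* Given an ergodic $\omega$ and $\eta>0$, for small $\rho$ and large $k$, every set of $\omega$-measure at least $1/2$ contains a $(k,\rho)$-separated set of at least $e^{k(\operatorname{ent}(\omega)-\eta)}$ points.
- **(F5)** *Livšic's theorem.* A Hölder function with zero sum over every periodic orbit equals $\zeta-\zeta\circ F$ for a continuous $\zeta$.

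**Lemma 6.2** *(Lengths of Excursions):* The part of $\Omega_k$ over $\mathcal B_k(x,\rho)$ has measure $\asymp e^{-\psi_k(x)}$. Moreover,

$$v_k\asymp e^{-\gamma k},\qquad \beta_k:=\sum_{\ell\ge k}b_\ell\asymp e^{-\gamma k}.$$

**Proof.** For a covector $\xi$ at $y$, put $\xi^{(j)}=\xi\circ(D_yF^j)^{-1}$. Let $0\le j<k$. By hyperbolicity, the restriction of $\xi^{(j)}$ to $E^u$ has norm at most $C\|\xi|_{E^u}\|$, and its restriction to $E^s$ has norm at most $C\|\xi^{(k-1)}|_{E^s}\|$. The angle between the bundles is bounded below, so

$$\max_{0\le j<k}|\xi^{(j)}|\asymp\|\xi|_{E^u}\|+\|\xi^{(k-1)}|_{E^s}\| .$$

The fiber of $\Omega_k$ over $y$ is the unit ball of the left side. Its volume is therefore $\asymp\exp((\log J^s)_k(y))$. Integrating with (F1) and (F2) proves the first claim.

The balls of radius $\rho$ around a maximal separated set cover $\mathcal M$, and those of radius $\rho/2$ are disjoint. Thus $v_k\asymp e^{k\mathsf P(-\psi)}=e^{-\gamma k}$.

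Finally, $\beta_k=v_k-v_{k+1}$ is nonincreasing, so $v_k\ge\beta_k\ge(v_k-v_{k+j})/j$. A large fixed $j$ gives the last claim. ∎

In particular, $v_\infty=0$, and $\tau_L$ decays exponentially by (3).

A high excursion follows one rate of volume growth and then switches to a smaller one. The next result shows that $\alpha$ is the least cost of doing so, per unit of height.

**Proposition 6.3** *(Heights of Excursions):* If $\alpha<\infty$, then $G(h)=e^{-(\alpha+o(1))h}$ as $h\to\infty$.

**Proof.** *Upper bound.* For $t\in\mathbb R$, define

$$s_+(t)=\inf_{\bar g(\omega)>t}\frac{I(\omega)}{\bar g(\omega)-t},\qquad s_-(t)=\inf_{\bar g(\omega)<t}\frac{I(\omega)}{t-\bar g(\omega)},$$

with $\inf\emptyset=\infty$. Write $I_i=I(\omega_i)$ and $\bar g_i=\bar g(\omega_i)$. If $\bar g_1>t>\bar g_2$, the Cauchy–Schwarz inequality gives

$$\frac{I_1}{\bar g_1-t}+\frac{I_2}{t-\bar g_2}\ge\frac{(\sqrt{I_1}+\sqrt{I_2})^2}{\bar g_1-\bar g_2}\ge\alpha .$$

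Hence $s_+(t)+s_-(t)\ge\alpha$. Fix $\eta>0$. We can choose $s_1\le s_+(t)$ and $s_2\le s_-(t)$ from the finite set $\eta\mathbb Z\cap[0,\alpha]$ so that $s_1+s_2\ge\alpha-2\eta$. By the definition of $\mathsf P$,

$$\mathsf P(-\psi+s_1g)\le s_1t,\qquad \mathsf P(-\psi-s_2g)\le-s_2t. \tag{10}$$

Let $A(k_1,k_2,t)$ be the set of $(x,\xi)\in\Omega_{k_1+k_2}$ such that

$$g_{k_1}(x)-tk_1\ge h-1,\qquad g_{k_2}(F^{k_1}x)-tk_2\le1-h. \tag{11}$$

Cover $\mathcal M$ by the sets $\mathcal B_{k_1}(x_1,\rho)\cap F^{-k_1}\mathcal B_{k_2}(x_2,\rho)$, where $x_i$ runs over a maximal $(k_i,\rho)$-separated set. Each of these sets lies in $\mathcal B_{k_1+k_2}(y,2\rho)$ for any of its points $y$. By Lemma 6.2 and (F2), the part of $\Omega_{k_1+k_2}$ over it has measure at most $Ce^{-\psi_{k_1}(x_1)-\psi_{k_2}(x_2)}$. If the set contains a point satisfying (11), then

$$1\le Ce^{-(s_1+s_2)h}\,e^{s_1(g_{k_1}(x_1)-tk_1)}\,e^{-s_2(g_{k_2}(x_2)-tk_2)} .$$

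Multiply these two bounds and sum over $x_1,x_2$. By (F2) and (10),

$$\nu(A(k_1,k_2,t))\le Ce^{-(\alpha-2\eta)h}.$$

Only finitely many potentials occur, so $C$ is independent of $k_1,k_2,t$, and $h>0$.

Now take an excursion with $\ell\le L$ and $H\ge h>0$, and choose $a,b,c$ as in (5). Let $t\in L^{-1}\mathbb Z$ be nearest to the slope of $\check u$ on $[a,c]$, which lies in $[-\log\kappa,\log\kappa]$. Then $\Phi^az\in A(b-a,c-b,t)$. There are $O(L^3)$ possible triples, so (2) gives

$$G(h)\le CL^4e^{-(\alpha-2\eta)h}+\tau_L .$$

Taking $L$ to be a large multiple of $h$, and then letting $\eta\to0$, proves the upper bound.

*Lower bound.* Fix ergodic $\omega_1,\omega_2$ with $\bar g_1>\bar g_2$, and fix $\eta>0$. Put $k_i=\lceil c_ih\rceil$, where

$$c_i=\frac{(1+\eta)(\sqrt{I_1}+\sqrt{I_2})}{\sqrt{I_i}\,(\bar g_1-\bar g_2)} .$$

These constants satisfy

$$\frac{c_1c_2(\bar g_1-\bar g_2)}{c_1+c_2}=1+\eta,\qquad c_1I_1+c_2I_2=(1+\eta)\frac{(\sqrt{I_1}+\sqrt{I_2})^2}{\bar g_1-\bar g_2}. \tag{12}$$

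By the ergodic theorem and (F4), for large $h$ there are $(k_i,\rho)$-separated sets $\Sigma_i$ of at least $e^{k_i(\operatorname{ent}(\omega_i)-\eta)}$ points on which, uniformly,

$$g_{k_i}=k_i\bar g_i+o(h),\qquad \psi_{k_i}=k_i\int\psi\,d\omega_i+o(h).$$

For each $(x_1,x_2)\in\Sigma_1\times\Sigma_2$, choose a point $y$ given by (F3) with radius $\rho/4$. Put $k=k_1+k_0+k_2$. The balls $\mathcal B_k(y,\rho/4)$ are pairwise disjoint, because the $\Sigma_i$ are separated. On each ball, (F2) and (12) give

$$g_{k_1}-\frac{k_1}{k}g_k=(1+\eta)h+o(h)\ge h$$

for large $h$. Since $\check u$ lies below every chord of $u$, almost every point of $\Omega_k$ over these balls lies on an excursion with $H\ge h$. Lemma 6.2 now yields

$$G(h)\ge\exp\big(-k_1(I_1+\eta)-k_2(I_2+\eta)-o(h)\big).$$

Use (12), let $\eta\to0$, and optimize over $\omega_1,\omega_2$. ∎

### 6.3 Proof of the Retention Laws

**Proof of Theorem 6.1.** (a) Apply Theorem 5.4 with $m=\lfloor\pi/(2\theta)\rfloor+1$ and $q=\lfloor\pi/\theta\rfloor-1$. By (7) and Lemma 6.2,

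$$\underline R(\epsilon)\ge m\beta_{2m-1}\ge c\,me^{-2\gamma m}.$$

For the upper bound, note that $\cos\theta\ge\cos\frac\pi{q+1}$. The function $t\mapsto\cos(\pi/t)$ is concave for $t\ge2$, so for $\ell\ge q$,

$$\cos\tfrac\pi{\ell+1}-\cos\tfrac\pi q\le(\ell+1-q)\big(\cos\theta-\cos\tfrac\pi q\big).$$

Since $v_\infty=0$ and $b_\ell\le Ce^{-\gamma\ell}$, inequality (8) gives

$$\overline R(\epsilon)\le\sum_{\ell\ge q}(\ell+1-q)\ell b_\ell\le Cqe^{-\gamma q}.$$

Both $2m$ and $q$ equal $\pi/\epsilon+O(1)$, which proves (a).

(b) By (F5), there is $C_0$ such that $|u_j|\le C_0$ on every excursion. Thus $G(h)=0$ for $h>2C_0$. Theorem 5.2 with $L=\lfloor e^{-2C_0-1}/(3\kappa^2\epsilon)\rfloor$ gives $\overline R(\epsilon)\le3\kappa^4L^2\tau_L\le e^{-c/\epsilon}$ for small $\epsilon$.

Conversely, the matrix $\operatorname{diag}(e^{u_j})$ conjugates the unweighted shift to $K_z$ and has condition number at most $e^{2C_0}$. It carries the subspace constructed for (7) to one with $\delta\le e^{2C_0}\sin\frac\pi{2m}$. With $m=\lceil2e^{2C_0}/\epsilon\rceil$, this is at most $\pi\epsilon/4$. Lemma 4.3 then gives $\underline R(\epsilon)\ge\beta_{2m-1}\ge e^{-C/\epsilon}$.

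(c) Suppose that $\bar g(\omega)$ has the same value $t$ for all ergodic $\omega$. By (F5), $g_k=kt+O(1)$. Since $\int e^{2g_k}d\mu=1$ for every $k$, we get $t=0$, which contradicts the hypothesis. Hence $\alpha<\infty$.

Choose $L=\lceil C\log(1/\epsilon)\rceil$ with $C$ so large that $\tau_L\le\epsilon^{\alpha+1}$ for small $\epsilon$. By Proposition 6.3, both bounds in Theorem 5.2 equal $\epsilon^{\alpha+o(1)}$. ∎

**Remark 6.4** *(The Rate Is the Correlation Entropy):* In case (a), $\sigma\equiv0$, so $\gamma=-\mathsf P(-2\log J^u)$. By (F1) and (F2),

$$\gamma=-\lim_{k\to\infty}\frac1k\log\int\mu(\mathcal B_k(x,\rho))\,d\mu(x).$$

This is the correlation entropy of Grassberger and Procaccia [18]. □

## 7 Threshold Pruning Misses the Optimum

For transitive Anosov maps, Theorem 6.1 and monotonicity in $\epsilon$ give $\underline R(\epsilon)>0$ for every $\epsilon>0$. We now compare this with the algorithms of Section 2.3.

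**Proposition 7.1** *(Retention of MPV and T-SSD):* Fix $\epsilon\in(0,1)$ and start from $V_\Lambda$.

(a) For every smooth diffeomorphism, MPV retains at most $(v_\infty+o(1))n$ dimensions. For transitive Anosov maps, this is $o(n)$.

(b) For a hyperbolic linear automorphism of a flat torus, T-SSD returns the constants, for every $\Lambda$.

**Proof.** (a) We use Lemma A.1. Suppose that the current subspace satisfies $P_S\simeq P_E$ for a symmetric Borel set $E\subseteq\Omega$. Then

$$(1-P_S)P_{wS}=(1-P_S)wP_S\,w^{-1}P_{wS}\simeq0.$$

Since $S$ and $wS$ have equal dimensions, $P_{wS}\simeq P_S$. Thus $P_{\mathcal KS}=UP_{wS}U^*\simeq P_{\Phi E}$.

The operator $A=P_SP_{\mathcal KS}P_S$ therefore satisfies $A\simeq P_{E\cap\Phi E}$ and $A^2\simeq A$. On $[0,1]$, we have $|1_{[1-\epsilon^2,1]}(t)-t|\le C_\epsilon|t-t^2|$. Hence the projection onto the next subspace is $\simeq P_{E\cap\Phi E}$. Starting from $E=\Omega$, the dimension after $k-1$ steps is $(v_k+o(1))n$. Let $k\to\infty$.

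(b) The operator $\mathcal K$ permutes the characters. If $S$ is spanned by characters, then $P_S-P_{\mathcal KS}$ is diagonal with entries in $\{-1,0,1\}$. So every iterate of T-SSD is spanned by characters.

At termination, each character $f\in S$ has $\mathcal Kf\in\mathcal W$, which forces $\mathcal Kf\in S$. The remaining frequencies form a finite set invariant under a hyperbolic matrix, so they are all zero. The constants are never removed. ∎

## 8 Examples

### 8.1 Cat Map

Let $T=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ on $\mathbb R^2/\mathbb Z^2$, and put $\lambda=(3+\sqrt5)/2$. Every ergodic measure has exponents $\pm\log\lambda$, and the maximal entropy is $\log\lambda$. Thus $\gamma=\log\lambda$ and

$$R(\epsilon)\asymp\epsilon^{-1}\lambda^{-\pi/\epsilon}.$$

Any sufficiently small smooth perturbation that changes the Jacobian at the fixed point obeys a power law instead.

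### 8.2 Shear

Let $T(x_1,x_2)=(x_1+x_2,x_2)$ on the same torus. Covectors evolve by $(\xi_1,\xi_2)\mapsto(\xi_1,\xi_1+\xi_2)$, so $v_k\asymp1/k$. By (3) and (7), $\underline R(\epsilon)\ge v_{2m}$ for $m=\lfloor\pi/(2\theta)\rfloor+1$. Inequality (8) with $q=\lfloor\pi/(2\theta)\rfloor$ gives $\overline R(\epsilon)\le C\tau_{q-1}$. Hence $R(\epsilon)\asymp\epsilon$.

### 8.3 Circle Maps with Attractors

Let $T$ be a circle diffeomorphism that has periodic points, all of them hyperbolic. We show that $R(\epsilon)=\epsilon^{2+o(1)}$, whatever the multipliers are. The exponent in Corollary 5.3 is therefore sharp.

Let $O_k$ be the $e^{-ck}$-neighborhood of the repelling periodic points of $F$. For small $c$, every point outside $O_k$ reaches a fixed contracting neighborhood of the attracting orbits within $k/2+O(1)$ steps. Consequently,

$$v_{k+1}\le\int\min(1,|(F^k)'|)\,d\mu\le\mu(O_k)+\mu\big(F^k(\mathcal M\setminus O_k)\big)$$

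decays exponentially, and Corollary 5.3 gives the upper bound.

In dimension one, $|\xi^{(j)}|=|\xi|e^{-2u_j}$ along an excursion. This norm is at least $\kappa^{-2}$ at $j=0$ and at $j=\ell$. So an excursion through a covector of norm at most $\kappa^{-2}e^{-2h}$ has height at least $h$. Hence $G(h)\ge\kappa^{-2}e^{-2h}$ for $h>0$. Theorem 5.2, with $L$ a large multiple of $\log(1/\epsilon)$, gives the lower bound.

## 9 Conclusions

For large dictionaries of Laplace eigenfunctions, the optimal balance between accuracy and dimension is controlled by the lengths and heights of covector excursions. For transitive Anosov maps, the lengths give an exponential law when volume is preserved, and the heights give a power law as soon as one periodic orbit changes volume.

These results count dimensions. They do not assert that the retained subspaces contain prescribed observables, and they give no convergence rate in $\Lambda$. Noninvertible maps remain to be treated, as do polynomial dictionaries on domains with boundary, such as those in the simulations of [1].

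## Appendix A: Phase-Space Projections

For families of operators indexed by $\Lambda$, put $[A]=\limsup_{\Lambda\to\infty} n^{-1/2}\|A\|_F$. Thus $A\simeq A'$ means $[A-A']=0$.

We use the semiclassical calculus with parameter $1/\Lambda$ and Weyl's law $n\sim c\Lambda^d$; see [19, Chs. 9 and 14]. The calculus assigns linearly to each $a\in C_c^\infty(T^*\mathcal M)$ an operator $\operatorname{Op}(a)$, bounded uniformly in $\Lambda$, with the following properties.

- $\operatorname{Op}(a)\operatorname{Op}(b)\simeq\operatorname{Op}(ab)$ and $\operatorname{Op}(a)^*\simeq\operatorname{Op}(\bar a)$.
- The complex conjugate of $\operatorname{Op}(a)$ is $\simeq\operatorname{Op}(\bar a(x,-\xi))$.
- $w\operatorname{Op}(a)\simeq\operatorname{Op}(a)w$ and, by change of variables, $U\operatorname{Op}(a)U^*\simeq\operatorname{Op}(a\circ\Phi^{-1})$.
- $\chi(-\Delta/\Lambda^2)\simeq\operatorname{Op}(\chi(|\xi|^2))$ for $\chi\in C_c^\infty(\mathbb R)$.
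- $n^{-1}\|\varphi\operatorname{Op}(a)\|_F^2\to\int|\varphi|^2|a|^2d\nu$ for every bounded Borel function $\varphi$ on $\mathcal M$.

The last property holds because the diagonal of the kernel of $\operatorname{Op}(a)\operatorname{Op}(a)^*$, divided by $n$, converges uniformly to the normalized fiber integral of $|a|^2$.

**Lemma A.1** *(Projections Attached to Sets):* To every bounded symmetric Borel set $E\subseteq T^*\mathcal M$ one can attach real orthogonal projections $P_E$, depending on $\Lambda$, such that:

(a) $\operatorname{rank}P_E=(\nu(E)+o(1))n$;

(b) $P_EP_{E'}\simeq P_{E\cap E'}$;

(c) $UP_EU^*\simeq P_{\Phi E}$ and $wP_E\simeq P_Ew$;

(d) $\varphi P_E\simeq0$ if $\varphi$ is bounded, Borel, and zero at the base points of $E$;

(e) $P_\Omega\simeq P_V$.

**Proof.** Choose $a_k\in C_c^\infty$, even in $\xi$, with $0\le a_k\le1$ and $a_k\to1_E$ in $L^2(\nu)$. Averaging $\operatorname{Op}(a_k)$ over adjoints and complex conjugates gives a real self-adjoint $A_k\simeq\operatorname{Op}(a_k)$. Put $P_k=1_{[1/2,\infty)}(A_k)$. Since $|1_{[1/2,\infty)}(t)-t|\le2|t-t^2|$ for real $t$,

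$$[P_k-\operatorname{Op}(a_k)]\le2\|a_k-a_k^2\|_{L^2(\nu)}\to0 .$$

Hence $(P_k)$ is Cauchy for $[\,\cdot\,]$. Letting $k$ grow sufficiently slowly with $\Lambda$ produces projections $P_E$ with

$$[P_E-\operatorname{Op}(a)]\le\|1_E-a\|_{L^2(\nu)}\qquad\text{for all }a\in C_c^\infty .$$

Parts (a), (c), and (d) follow from the listed properties by letting $a\to1_E$. For (b), compare $P_EP_{E'}$ with $\operatorname{Op}(a)\operatorname{Op}(b)$, then let $b\to1_{E'}$ and afterwards $a\to1_E$.

For (e), take $0\le\chi\le1$ with $\chi=1$ on $[0,1]$ and $\chi=0$ beyond $1+\eta$. Weyl's law gives $[P_V-\chi(-\Delta/\Lambda^2)]^2=O(\eta)$. Also, $\|1_\Omega-\chi(|\xi|^2)\|_{L^2(\nu)}^2=O(\eta)$. Let $\eta\to0$. ∎
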